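# Optimal Approximation Bounds for Dual Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that approximating visit distributions can yield strictly better guarantees for policy evaluation than approximating value functions. The projected dual update of Wang, Lizotte, Bowling and Schuurmans was proved to come within a factor $1/(1-\gamma)$ of the best mixture of its basis matrices, while the optimal factor for value function methods is $1/\sqrt{1-\gamma^2}$. We first introduce a joint primal-dual update that takes the same basis matrices and returns a mixture of them. We then prove that its approximation factor never exceeds $1/\sqrt{1-\gamma^2}$, and tends to one as the bases become accurate models of the visit distributions. The guarantee survives when the model is replaced by independent sampled transitions, with a sample size that does not depend on the number of states. Finally, we prove that the new factor is exactly optimal in this setting, and that no method can obtain the improvement if it uses the bases only through the value functions they induce.

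**Keywords:** Dynamic Programming, Dual Representations, Approximation, Lower Bounds

## 1. Introduction

Approximate dynamic programming (DP) algorithms are commonly judged by their *approximation factor*: the ratio between the error they achieve and the smallest error their representation permits. For linear value function approximation with discount $\gamma$, Tsitsiklis and Van Roy (1997, 1999) established the factors $1/(1-\gamma)$ and $1/\sqrt{1-\gamma^2}$. Yu and Bertsekas (2010) and Scherrer (2010) gave problem dependent refinements. Mou et al. (2023) then showed that the order $1/\sqrt{1-\gamma}$ is unavoidable for estimators that learn from independent transitions in a large state space. Amortila et al. (2023) proved off-policy counterparts, and the same order appears in recent guarantees for model selection (van der Laan et al., 2026).

Wang et al. (2008) proposed instead to approximate the matrix $H_\Pi$ of discounted visit distributions by a mixture of stochastic basis matrices. Their main approximation result (their Theorem 23) gives the factor $1/(1-\gamma)$, and they close by asking whether joint primal-dual algorithms could do better. Their update, however, uses each basis matrix only through the value function it induces, and is therefore subject to the primal lower bound. Yet a basis matrix also predicts where a given initial distribution will lead. As we will see, this information is enough to overcome the lower bound.

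In this paper, we determine exactly how much the information is worth. The answer depends on a *transposed error* $\eta$, which is at most the operator norm distance from $H_\Pi$ to the set of mixtures. We give an update whose approximation factor is at most

$$
\alpha=\sqrt{1+\frac{t^2}{\big(1-\sqrt{\gamma^2-t^2}\big)^2}}\qquad\text{where}\quad t=\min\Big\{(1+\gamma)\eta,\ \gamma\sqrt{1-\gamma^2}\Big\}
$$

This factor is at most $1/\sqrt{1-\gamma^2}$ on every problem, and is strictly smaller when $\eta<\gamma\sqrt{(1-\gamma)/(1+\gamma)}$. It is also at most $1+2\eta^2/(1-\gamma)^2$. The algorithm does not need to know $\eta$. Our full result also accounts for the mixing of the chain (Theorems 4 and 6). We prove that it is optimal, including the constant, for every discount, mixing parameter and positive error level (Theorem 9). By contrast, the optimal factor for value based methods does not improve at all as $\eta$ decreases (Theorem 8).

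Several of our ingredients have earlier sources. Bounding an error through an adjoint equation is the duality argument of Aubin (1967) and Nitsche (1968), and Miyaguchi (2021) expresses the error of linear policy evaluation in a related doubly robust form. Zanette and Wainwright (2022) enforce the Bellman equation against general test functions. Huang and Jiang (2022) use adjoint solutions as test functions to estimate value functions under realizability. Successor matrices have also served as traces and preconditioners (Pitis, 2018; van Hasselt et al., 2021; Blier et al., 2021). Our contribution is the exact approximation factor under misspecification, an algorithm that attains it, and the resulting separation between the two representations.

## 2. Preliminaries

We consider a fixed policy $\Pi$ in a finite Markov decision process with transition matrix $P$ and discount $0<\gamma<1$. Writing $x$ for a state-action pair, an evaluation problem consists of

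- the stochastic matrix $K=P\Pi$ of transitions between state-action pairs, with a stationary distribution $z$;
- a reward vector $r$; and
- stochastic basis matrices $\Upsilon^{(1)},\dots,\Upsilon^{(k)}$ of the same size as $K$, whose convex hull we denote by $\mathrm{simplex}(\Upsilon)$.

We take $z>0$, since pairs of zero weight are neither reachable from the others nor counted in the error.

Let $Z=\mathrm{diag}(z)$ and $\langle f,g\rangle=f^\top Zg$. We write $\|\cdot\|$ for the associated vector and operator norms, and $\mathrm{dist}$ for the associated distance. The adjoint of a matrix $B$ is $B^\dagger=Z^{-1}B^\top Z$. In particular, $K^\dagger$ is the time reversed chain, which is stochastic and has stationary distribution $z$. Jensen's inequality gives $\|K\|\le1$.

The matrix $J=I-\mathbf 1z^\top$ projects orthogonally onto the vectors of mean zero, and commutes with $K$. We fix $\sigma\in(0,1]$ such that $\|KJ\|\le\sigma$, and set

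$$\beta=\gamma\sigma$$

The choice $\sigma=1$ is always valid, so no mixing assumption is being made.

The visit matrix and the normalized value vector are

$$
H_\Pi=(1-\gamma)(I-\gamma K)^{-1},\qquad q_\Pi=H_\Pi r
$$

Following Wang et al. (2008), we measure error in the pseudo-norm $\|H\|_{z,r}=\|Hr\|$, and let $\mathcal P$ denote projection onto $\mathrm{simplex}(\Upsilon)$ in this pseudo-norm. If $C=\{Hr:H\in\mathrm{simplex}(\Upsilon)\}$, then the best representable error is

$$
\epsilon=\|\mathcal PH_\Pi-H_\Pi\|_{z,r}=\mathrm{dist}(q_\Pi,C)
$$

## 3. Approximate Dynamic Programming

We first review the existing projected updates, and then introduce the joint update.

### 3.1 Projection Operator

**Primal Representation.** Given a subspace with orthogonal projection $Q$, the primal algorithm iterates $v\mapsto Q((1-\gamma)r+\gamma Kv)$. This map is a $\gamma$-contraction, and its fixed point has approximation factor at most $1/\sqrt{1-\gamma^2}$. When the subspace contains the constant vector, mixing improves the bound (Tsitsiklis and Van Roy, 2002).

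**Dual Representation.** The dual algorithm composes $\mathcal P$ with the update $\mathcal OH=(1-\gamma)I+\gamma KH$. For a fixed point $H_+=\mathcal P\mathcal OH_+$, Theorem 23 of Wang et al. (2008) states that

$$
\|H_+-H_\Pi\|_{z,r}\le\frac{\epsilon}{1-\gamma}\tag{1}
$$

Projected equations over convex sets are conveniently treated as variational inequalities (Bertsekas, 2011). We need only the following elementary fact.

**Lemma 1** *Let $C$ be a closed convex subset of a Euclidean space, and let $\hat q$ be the point of $C$ nearest to $v$. For any $p\in C$ and any $q$,*

$$
\|\hat q-q\|^2\le\|p-q\|^2+2\langle\hat q-p,v-q\rangle-\|\hat q-p\|^2
$$

**Proof** Expanding gives $\|\hat q-q\|^2=\|p-q\|^2+2\langle\hat q-p,\hat q-q\rangle-\|\hat q-p\|^2$. The result follows from the optimality condition $\langle\hat q-p,\hat q-v\rangle\le0$. ■

The right side is at most $\|p-q\|^2+\|v-q\|^2$. Taking $v=(\mathcal OH_+)r$ and $q=q_\Pi$ therefore recovers the familiar primal constant,

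$$
\|H_+-H_\Pi\|_{z,r}\le\frac{\epsilon}{\sqrt{1-\gamma^2}}\tag{2}
$$

We regard (2) as the benchmark. Section 6.2 shows that it is tight for $H_+$, so further progress requires a different update.

### 3.2 Joint Operator

To choose between two mixtures, one only needs the component of $q_\Pi$ along the difference of their value vectors. Let $U=\mathrm{span}(C-C)$ be the space of such directions. For $g\in U$ we have $\langle g,q_\Pi\rangle=\langle H_\Pi^\dagger g,r\rangle$, which suggests approximating the vectors $H_\Pi^\dagger g$ along with $q_\Pi$. The bases already provide candidates for them. Accordingly, define

$$
V=\mathrm{span}\{\mathbf 1,\Upsilon^{(1)}r,\dots,\Upsilon^{(k)}r\}+\sum_{i=1}^k\Upsilon^{(i)\dagger}U
$$

Since $\dim U\le k-1$, we have $\dim V\le k^2+1$. Let $Q$ be the orthogonal projection onto $V$. The *joint update* is

$$
v_{t+1}=Q\big((1-\gamma)r+\gamma Kv_t\big)\tag{3}
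$$

It converges at rate $\gamma$ to a unique fixed point $v$. The output is a nearest mixture,

$$
\hat H\in\operatorname*{argmin}_{H\in\mathrm{simplex}(\Upsilon)}\|Hr-v\|\tag{4}
$$

Thus $\hat H$ is a stochastic matrix in the same class as $H_+$. The space $V$ is built from $z$, $r$ and the bases, which are also the inputs to $\mathcal P$. The dynamics enter only through the one step expectations $\langle f,Kg\rangle$ with $f,g\in V$.

The accuracy of the added vectors is measured by the *transposed error*

$$
\eta=\max_{g\in U,\ \|g\|\le1}\ \min_{H\in\mathrm{simplex}(\Upsilon)}\|(H-H_\Pi)^\dagger g\|
$$

To interpret it, view $\nu=Zg$ as a signed initial distribution. Then $\|(H-H_\Pi)^\dagger g\|^2=\sum_x(\nu^\top H-\nu^\top H_\Pi)_x^2/z_x$, which compares predicted and true visits starting from $\nu$. Clearly $\eta\le\min_{H\in\mathrm{simplex}(\Upsilon)}\|H-H_\Pi\|$. Moreover, by construction,

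$$
\mathrm{dist}(q_\Pi,V)\le\epsilon,\qquad\mathrm{dist}(H_\Pi^\dagger g,V)\le\eta\|g\|\quad\text{for all }g\in U\tag{5}
$$

## 4. Approximation Analysis

We now show that the two errors in (5) enter the excess error of $\hat H$ only through a product.

### 4.1 Approximation Factor

Define the constants

$$
\rho=\frac{1-\beta^2}{1-\gamma},\qquad\kappa=\frac{1+\beta}{1-\gamma},\qquad\eta_0=\frac{(1-\gamma)\beta}{\sqrt{1-\beta^2}}
$$

and the functions

$$
\varphi(t)=\frac{t}{1-\sqrt{\beta^2-t^2}},\qquad\tau(\eta)=\varphi\big(\rho\min\{\eta,\eta_0\}\big),\qquad\alpha(\eta)=\sqrt{1+\tau(\eta)^2}
$$

where $0\le t\le\beta$. For $\sigma=1$, $\alpha(\eta)$ is the factor stated in the introduction.

**Lemma 2** *(a) The function $\tau$ is continuous, strictly increasing on $[0,\eta_0]$, and equal to $\beta/\sqrt{1-\beta^2}$ thereafter. Moreover, $\varphi(\rho b)\le\tau(b)$ whenever $0\le\rho b\le\beta$.*

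*(b) For $\eta,\xi\ge0$, we have $\tau(\eta)\le\kappa\eta$ and $\tau(\eta+\xi)\le\tau(\eta)+\kappa\xi$.*

**Proof** For $0\le\theta\le\pi/2$ we have $\varphi(\beta\sin\theta)=\beta\sin\theta/(1-\beta\cos\theta)$, whose derivative has the sign of $\cos\theta-\beta$. Hence $\varphi$ increases up to $t=\beta\sqrt{1-\beta^2}=\rho\eta_0$, where it equals $\beta/\sqrt{1-\beta^2}$, and decreases afterwards. This proves (a).

Next, $\tau(\eta)/\eta$ equals $\rho/(1-\sqrt{\beta^2-\rho^2\eta^2})$ on $(0,\eta_0]$ and $\tau(\eta_0)/\eta$ thereafter. It is therefore nonincreasing, with limit $\kappa$ at zero. This gives both $\tau(\eta)\le\kappa\eta$ and $\tau(\eta+\xi)\le\tau(\eta)+\tau(\xi)$, which proves (b). ■

The key step is the following product bound. We state it for a general Euclidean space, since we will also apply it to matrices and to a perturbed chain.

**Lemma 3** *Let $K$ be a linear map with $\|K\|\le1$, and let $H=(1-\gamma)(I-\gamma K)^{-1}$. Let $Q$ be the orthogonal projection onto a subspace $V$, and let $v=Q((1-\gamma)r+\gamma Kv)$. Suppose that $u=v-Hr$ satisfies $\|Ku\|\le\sigma\|u\|$. Then for every unit vector $g\in V$,*

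$$
|\langle g,u\rangle|\le\tau\big(\mathrm{dist}(H^\dagger g,V)\big)\,\mathrm{dist}(Hr,V)
$$

**Proof** Let $y=H^{-1}u=(v-\gamma Kv)/(1-\gamma)-r$. The fixed point equation says that $y\perp V$. If $y=0$ there is nothing to prove, so after rescaling $r$ we may assume $\|y\|=1$. Put $a=\langle y,u\rangle$ and $b=|\langle g,u\rangle|$. Since $y$ is a unit vector orthogonal to $V$,

$$
a=-\langle y,Hr\rangle\le\mathrm{dist}(Hr,V),\qquad b=|\langle H^\dagger g,y\rangle|\le\mathrm{dist}(H^\dagger g,V)\tag{6}
$$

Next, let $w=(1-\gamma)y=u-\gamma Ku$, so that $\|u-w\|\le\beta\|u\|$. Expanding both sides verifies that

$$
\|(1-\beta^2)u-w\|^2-\beta^2\|w\|^2=(1-\beta^2)\big(\|u-w\|^2-\beta^2\|u\|^2\big)
$$

The right side is nonpositive, and hence $\|\rho u-y\|\le\beta$. Because $y$ and $g$ are orthonormal, Bessel's inequality yields

$$
(\rho a-1)^2+(\rho b)^2\le\beta^2\tag{7}
$$

Thus $\rho b\le\beta$ and $\rho a\ge1-\sqrt{\beta^2-\rho^2b^2}>0$. It follows from Lemma 2(a) that $b\le\varphi(\rho b)\,a\le\tau(b)\,a$. Combining this with (6) and the monotonicity of $\tau$ gives the result. ■

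For comparison, the usual duality argument bounds $\|y\|$ by $\kappa\|u\|$, and then bounds $\|u\|$ by $\mathrm{dist}(Hr,V)/\sqrt{1-\beta^2}$. That route loses a factor of at least $1/\sqrt{1-\beta^2}$ relative to Lemma 3. We will see in Section 6 that (7) loses nothing.

### 4.2 Approximation Bound

We can now state the improvement of (1) and (2).

**Theorem 4** *For every evaluation problem, the output (4) of the joint update satisfies*

$$
\|\hat H-H_\Pi\|_{z,r}\le\alpha(\eta)\,\|\mathcal PH_\Pi-H_\Pi\|_{z,r}
$$

*Moreover,*

$$
\alpha(\eta)\le\min\left\{\frac1{\sqrt{1-\beta^2}},\ 1+\frac{2\eta^2}{(1-\gamma)^2}\right\}\tag{8}
$$

*and $\alpha(\eta)<1/\sqrt{1-\beta^2}$ exactly when $\eta<\eta_0$.*

**Proof** Since $\mathbf 1\in V$, the fixed point of (3) satisfies $z^\top v=(1-\gamma)z^\top r+\gamma z^\top v$. Hence $z^\top v=z^\top r=z^\top q_\Pi$. The error $u=v-q_\Pi$ therefore has mean zero, so $\|Ku\|=\|KJu\|\le\sigma\|u\|$.

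Let $\hat q=\hat Hr$, $p=(\mathcal PH_\Pi)r$ and $g=\hat q-p$. Then $g\in U\subseteq V$, so Lemma 3 and (5) give $|\langle g,u\rangle|\le\tau(\eta)\epsilon\|g\|$. By Lemma 1,

$$
\|\hat q-q_\Pi\|^2\le\epsilon^2+2\tau(\eta)\epsilon\|g\|-\|g\|^2\le\big(1+\tau(\eta)^2\big)\epsilon^2
$$

The remaining claims follow from Lemma 2, using $\sqrt{1+\tau^2}\le1+\tau^2/2$ and $\kappa\le2/(1-\gamma)$. ■

For example, take $\gamma=0.99$ and $\sigma=1$. The factors in (1) and (2) are $100$ and about $7.09$. Theorem 4 gives about $2.19$ at $\eta=0.01$, and about $1.02$ at $\eta=0.001$.

### 4.3 Approximating the Entire Matrix

The pseudo-norm only measures the effect of a matrix on one reward. If one measures the entire matrix instead, then the best representable error also controls the transposed error, and no second parameter is needed. Define

$$
\|B\|_F^2=\mathrm{tr}(B^\dagger B)=\sum_{x,x'}\frac{z_x}{z_{x'}}B_{xx'}^2,\qquad\epsilon_F=\min_{H\in\mathrm{simplex}(\Upsilon)}\|H-H_\Pi\|_F
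$$

Let $Q_F$ project orthogonally onto the matrix space $V_F=\mathrm{span}\{\Upsilon^{(i)},\Upsilon^{(j)\dagger}\Upsilon^{(i)}:1\le i,j\le k\}$. Let $\hat H_F$ be the mixture nearest in $\|\cdot\|_F$ to the fixed point of $Q_F\mathcal O$.

**Theorem 5** *With $\alpha$ defined using $\sigma=1$,*

$$
\|\hat H_F-H_\Pi\|_F\le\alpha(\epsilon_F)\,\epsilon_F\le\epsilon_F+\frac{2\epsilon_F^3}{(1-\gamma)^2}
$$

**Proof** Since $\|B\|_F$ is the Frobenius norm of $Z^{1/2}BZ^{-1/2}$, we have $\|BG\|_F\le\|B\|\|G\|_F$ and $\|B^\dagger\|\le\|B\|_F$. Left multiplication by $K$ therefore has norm at most one on the space of matrices. Also, the adjoint of left multiplication by $B$ is left multiplication by $B^\dagger$. Thus Lemma 3 applies in this space, with $I$ in place of $r$ and $\sigma=1$.

Let $H$ attain $\epsilon_F$, and let $G=\hat H_F-H$. Both $G$ and $H^\dagger G$ lie in $V_F$, and $\|(H-H_\Pi)^\dagger G\|_F\le\epsilon_F\|G\|_F$. Lemmas 3 and 1 now give

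$$
\|\hat H_F-H_\Pi\|_F^2\le\epsilon_F^2+2\tau(\epsilon_F)\epsilon_F\|G\|_F-\|G\|_F^2\le\alpha(\epsilon_F)^2\epsilon_F^2
$$

The second inequality of the theorem follows from (8). ■

In this norm, then, the approximation factor tends to one whenever the best representable error tends to zero. We return to the pseudo-norm for the rest of the paper.

## 5. Sample Based Operator

Suppose now that $z$, $r$ and the bases are given, but $K$ is observed only through $n$ independent transitions $(x_i,x_i')$, where $x_i\sim z$ and $x_i'\sim K_{(x_i,:)}$. Vectors in $V$ may be very large on rare pairs. Fortunately, truncation handles this difficulty without changing the approximation factor.

Let $\psi_1,\dots,\psi_d$ be an orthonormal basis of the mean zero vectors in $V$, so that $d\le k^2$. Write $\psi(x)\in\mathbb R^d$ for their values at $x$, and $|\cdot|$ for the ordinary Euclidean or Frobenius norm. Given $L>0$, let $D$ be the diagonal indicator matrix of the set $\{x:|\psi(x)|^2\le L\}$, and let $\delta$ be the $z$-probability of its complement. Define

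$$
\tilde\psi(x)=D_{xx}\psi(x),\qquad\mu=\sum_xz_x\tilde\psi(x),\qquad\bar r=\sum_xz_xr_x\psi(x)
$$

$$
\tilde M=\frac1n\sum_{i=1}^n\tilde\psi(x_i)\tilde\psi(x_i')^\top-\mu\mu^\top
$$

Obtain $\hat M$ from $\tilde M$ by reducing every singular value above one to one. Finally, set

$$
\hat w=(1-\gamma)(I-\gamma\hat M)^{-1}\bar r,\qquad\hat v=(z^\top r)\mathbf 1+\sum_j\hat w_j\psi_j
$$

and let $\hat H_n$ be given by (4) with $\hat v$ in place of $v$.

**Theorem 6** *If $\|r\|_\infty\le1$, then*

$$
\mathrm E\|\hat H_n-H_\Pi\|_{z,r}\le\alpha(\eta)\,\epsilon+\frac{20\sqrt\delta}{(1-\gamma)^2}+\frac{k}{1-\gamma}\sqrt{\frac Ln}
$$

*In particular, the choice $L=20\sqrt n/(1-\gamma)$ gives*

$$
\mathrm E\|\hat H_n-H_\Pi\|_{z,r}\le\alpha(\eta)\,\epsilon+\frac{9k}{(1-\gamma)^{3/2}\,n^{1/4}}
$$

**Proof** We first express truncation as a perturbation of the dynamics. Let

$$
K'=\mathbf 1z^\top+JD(KJ)DJ,\qquad H'=(1-\gamma)(I-\gamma K')^{-1}
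$$

The map $K'$ fixes $\mathbf 1$, preserves the mean zero subspace, and has norm at most $\sigma$ on that subspace. Hence $\|K'\|\le1$ and $\|H'\|\le1$. Moreover,

$$
K-K'=J\big[(I-D)KJ+DKJ(I-D)\big]J
$$

For any vector $f$ we have $\|(I-D)f\|\le\sqrt\delta\|f\|_\infty$ and $\|KJf\|_\infty\le\|Jf\|_\infty\le2\|f\|_\infty$. Consequently, $\|(K-K')f\|\le4\sqrt\delta\|f\|_\infty$. Now $H_\Pi-H'=\frac{\gamma}{1-\gamma}H'(K-K')H_\Pi$, and $H_\Pi$ is stochastic. With $\zeta=4\sqrt\delta/(1-\gamma)$, this gives the first of the inequalities

$$
\|(H_\Pi-H')f\|\le\zeta\|f\|_\infty,\qquad\|(H_\Pi-H')^\dagger f\|\le\zeta\|f\|_\infty\tag{9}
$$

The second follows in the same way, since $K'^\dagger$ is obtained from the stochastic matrix $K^\dagger$ by the same construction.

Next we bound the sampling error. Let $v'$ be the fixed point of (3) with $K'$ in place of $K$, and let $M'_{ij}=\langle\psi_i,K'\psi_j\rangle$. Then $M'=\mathrm E\tilde M$, and $M'$ has spectral norm at most one. In coordinates,

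$$
v'=(z^\top r)\mathbf 1+\sum_jw'_j\psi_j,\qquad w'=(1-\gamma)(I-\gamma M')^{-1}\bar r
$$

where $|w'|\le|\bar r|\le1$. The matrix $\hat M$ is the Frobenius projection of $\tilde M$ onto the spectral norm unit ball, a convex set containing $M'$. Therefore

$$
\mathrm E|\hat M-M'|^2\le\mathrm E|\tilde M-M'|^2\le\frac1n\mathrm E\big[|\tilde\psi(x_1)|^2|\tilde\psi(x_1')|^2\big]\le\frac{dL}{n}
$$

Since $\hat w-w'=\gamma(I-\gamma\hat M)^{-1}(\hat M-M')w'$, the error $\xi=\|\hat v-v'\|$ satisfies

$$
\mathrm E\,\xi\le\frac{k}{1-\gamma}\sqrt{\frac Ln}\tag{10}
$$

Finally, let $\hat q=\hat H_nr$, $g=\hat q-(\mathcal PH_\Pi)r$ and $\tau=\tau(\eta)$. Mixtures are stochastic matrices, so $\|g\|_\infty\le2$. By (5) and (9),

$$
\mathrm{dist}(H'r,V)\le\epsilon+\zeta,\qquad\mathrm{dist}(H'^\dagger g,V)\le\eta\|g\|+2\zeta
$$

The vector $v'-H'r$ has mean zero, so Lemma 3 applies to $K'$. Together with Lemma 2(b), it gives $|\langle g,v'-H'r\rangle|\le(\tau\|g\|+2\kappa\zeta)(\epsilon+\zeta)$. Adding the contributions of $\hat v-v'$ and $H'r-q_\Pi$ yields

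$$
\langle g,\hat v-q_\Pi\rangle\le\|g\|\big(\tau\epsilon+(1+\tau)\zeta+\xi\big)+2\kappa\zeta(\epsilon+\zeta)
$$

Substitute this into Lemma 1 and maximize over $\|g\|$. Since $\kappa\ge1$, we obtain

$$
\|\hat q-q_\Pi\|^2\le(\epsilon+2\kappa\zeta)^2+\big(\tau\epsilon+(1+\tau)\zeta+\xi\big)^2
$$

The triangle inequality in $\mathbb R^2$ then gives $\|\hat q-q_\Pi\|\le\alpha(\eta)\epsilon+(2\kappa+1+\tau)\zeta+\xi$. Here $2\kappa\le4/(1-\gamma)$ and $1+\tau\le1/(1-\gamma)$, so (10) proves the first claim. The second follows from Markov's inequality $\delta\le d/L$ and from $2\sqrt{20}<9$. ■

The second bound involves neither the number of states nor any condition number of the bases. When $|\psi(x)|^2\le L$ for all $x$, we have $\delta=0$, and the first bound has a remainder of order $n^{-1/2}$.

## 6. Lower Bounds

We now show that Theorem 6 has the best possible factor. Fix $\gamma$, $\sigma$, $k\ge2$ and $\bar\eta>0$. Let $\mathcal I(\bar\eta)$ be the class of problems, of any finite size, with $k$ bases, $\|KJ\|\le\sigma$, $\|r\|_\infty\le1$ and $\eta\le\bar\eta$.

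An estimator receives $z$, $r$ and $n$ independent transitions, and may know the parameters of the class. In addition,

- a *primal estimator* receives the vectors $\Upsilon^{(1)}r,\dots,\Upsilon^{(k)}r$; and
- a *dual estimator* receives the matrices $\Upsilon^{(1)},\dots,\Upsilon^{(k)}$.

Either kind may be randomized and may return any vector $\hat q_n$, not necessarily in $C$. We say that an estimator *attains the factor* $\Lambda$ if there is a sequence $\lambda_n\to0$ such that

$$
\mathrm E\|\hat q_n-q_\Pi\|\le\Lambda\epsilon+\lambda_n\qquad\text{for all $n$ and all problems in }\mathcal I(\bar\eta)
$$

It suffices to construct hard problems with two bases, since a basis can be repeated.

### 6.1 Ring Problems

Let $\theta\in(0,\pi)$ be a rational multiple of $\pi$, and choose an even $m$ with $m\theta\in2\pi\mathbb Z$. There is one action. The states $(j,l)\in\{1,\dots,N\}\times\mathbb Z_m$ form $N$ rings of length $m$, and a vector $\omega\in\{-1,1\}^N$ assigns a direction to each ring.

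From $(j,l)$, the chain $K_\omega$ moves to $(j,l+\omega_j)$ with probability $\sigma$, and otherwise moves to a uniformly random state. Let $K_0$ be the average of $K_\omega$ over all $\omega$. All these chains have the uniform stationary distribution $z$ and satisfy $\|KJ\|\le\sigma$. Denote their visit matrices by $H_\omega$ and $H_0$.

Define the vectors

$$
c_{(j,l)}=\cos\theta l,\qquad(s_\omega)_{(j,l)}=\omega_j\sin\theta l,\qquad e_{(j,l)}=(-1)^l
$$

On each ring, these vectors and $\mathbf 1$ are mutually orthogonal. Also $\|c\|^2=\|s_\omega\|^2=1/2$. Define $a,b>0$ by

$$
a+\mathrm ib=\frac{1-\gamma}{1-\beta\exp(\mathrm i\theta)}\tag{11}
$$

The vector $c+\mathrm is_\omega$ is an eigenvector of $K_\omega$ with eigenvalue $\sigma\exp(\mathrm i\theta)$. Furthermore, $K_\omega^\dagger=K_{-\omega}$ and $K_0c=\sigma\cos\theta\,c$. It follows that

$$
H_\omega c=ac-bs_\omega,\qquad H_\omega^\dagger c=ac+bs_\omega,\qquad H_0c=\Big(a+\frac{b^2}{a}\Big)c\tag{12}
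$$

The last identity uses $(1-\beta\cos\theta)/(1-\gamma)=a/(a^2+b^2)$, which is the real part of the reciprocal of (11).

When there are many rings, a sample cannot reveal that they have directions. The following argument uses the birthday principle that also underlies the lower bound of Mou et al. (2023).

**Lemma 7** *Suppose there are $\epsilon_1,\Delta>0$ such that, for every $N$, the class $\mathcal I(\bar\eta)$ contains problems with the chains $K_0$ and $K_\omega$, for all $\omega$, that satisfy the following conditions.*

- *Apart from the sample, the estimator receives the same input in all of them.*
- *For $K_0$, we have $\epsilon=0$.*
- *For each $K_\omega$, we have $\epsilon=\epsilon_1$ and $\|H_\omega r-H_0r\|=\Delta$.*

*Then every factor the estimator attains is at least $\Delta/\epsilon_1$.*

**Proof** Compare sampling from $K_0$ with sampling from $K_\omega$ for a uniformly random $\omega$. The starting states have the same law in both experiments. Given starting states in distinct rings, the successors are independent and follow $K_0$ in both experiments. The two sample laws therefore differ in total variation by at most $n^2/(2N)$.

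Let $W=\min\{\Delta,\|\hat q_n-H_0r\|\}$. Its expectation is at most $\lambda_n$ in the first experiment, and hence at most $\lambda_n+\Delta n^2/(2N)$ in the second. Since $\|\hat q_n-H_\omega r\|\ge\Delta-W$, averaging over $\omega$ gives

$$
\Lambda\epsilon_1+\lambda_n\ge\Delta-\lambda_n-\frac{\Delta n^2}{2N}
$$

Taking $N=n^3$ and letting $n\to\infty$ proves the claim. ■

### 6.2 Optimal Factors

**Primal Representation.** A primal estimator gains nothing from a small transposed error, even when it is promised one.

**Theorem 8** *For every $\bar\eta>0$, the smallest factor attained by a primal estimator on $\mathcal I(\bar\eta)$ is $1/\sqrt{1-\beta^2}$.*

**Proof** For the upper bound, run the algorithm of Section 5 with $V=\mathrm{span}(\{\mathbf 1\}\cup C)$. The proof of Theorem 6 applies with $\tau$ replaced by its maximum $\beta/\sqrt{1-\beta^2}$, in which case no bound on $\mathrm{dist}(H'^\dagger g,V)$ is needed.

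For the lower bound, let $r=(e+tc)/2$ with $0<t\le1$. Each of $H_0$ and $H_\omega$ maps $e$ to $he$, where $h=(1-\gamma)/(1+\beta)$. Define

$$
p_2=\frac{he+tac}{2},\qquad p_1=p_2+\frac{tb^2}{2a}c
$$

By (12), $H_0r=p_1$ and $H_\omega r=p_2-tb\,s_\omega/2$.

In the problem with visit matrix $H\in\{H_0,H_\omega\}$, take the bases $\Upsilon^{(i)}=H+R^{(i)}$ for $i=1,2$. Here $R^{(i)}$ is zero between different rings, and

$$
R^{(i)}_{(j,l),(j,l')}=\frac2m\,(p_i-Hr)_{(j,l)}\,(-1)^{l'}
$$

Then $R^{(i)}\mathbf 1=0$ and $R^{(i)}r=p_i-Hr$. Hence the bases have unit row sums, and $\Upsilon^{(i)}r=p_i$ in every problem.

Put $G=b+b^2/a$. The entries of $R^{(i)}$ are at most $tG/m$ in absolute value, so $\|R^{(i)}\|\le tG$. Every entry of $H$ within a ring is at least $(1-\gamma)(\beta/2)^m$, since any position can be reached in fewer than $m$ steps along the ring. For sufficiently small $t$, independent of $N$, the bases are therefore stochastic and $\eta\le tG\le\bar\eta$.

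The problem with chain $K_0$ has $\epsilon=0$. For $K_\omega$, the nearest point of $C$ is $p_2$, so

$$
\epsilon_1=\frac{tb}{2\sqrt2},\qquad\Delta=\epsilon_1\sqrt{1+b^2/a^2}
$$

Lemma 7 gives $\Lambda\ge\sqrt{1+b^2/a^2}$. Finally, $b/a=\beta\sin\theta/(1-\beta\cos\theta)$ tends to $\beta/\sqrt{1-\beta^2}$ as $\cos\theta\to\beta$. ■

These problems also separate the algorithms when the model is known. Under $K_\omega$, the Bellman residual of $p_1$ is $\gamma(K_\omega-K_0)p_1$. This is a multiple of $s_\omega$, and hence is orthogonal to $p_1$ and $p_2$. Thus $H_+r$ and the primal fixed point with features $p_1,p_2$ both equal $p_1$. For $\sigma=1$ their error ratio approaches $1/\sqrt{1-\gamma^2}$, so no refined analysis of either fixed point can improve on (2) here. On the same problems, Theorem 4 gives the joint update a factor of at most $\alpha(tG)$, which tends to one as $t\to0$.

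**Dual Representation.** With access to the matrices, the optimal factor is precisely the one achieved by the joint update.

**Theorem 9** *For every $\bar\eta>0$, the smallest factor attained by a dual estimator on $\mathcal I(\bar\eta)$ is $\alpha(\bar\eta)$.*

**Proof** The upper bound is Theorem 6, since $\alpha$ is nondecreasing.

For the lower bound, take

$$
r=c,\qquad\Upsilon^{(1)}=H_0,\qquad\Upsilon^{(2)}=2^{-N}\sum_\omega H_\omega
$$

These bases are stochastic and are the same in every problem. By (12), $C$ is the segment from $ac$ to $(a+b^2/a)c$, so $U=\mathrm{span}\{c\}$. Also $\Upsilon^{(2)\dagger}c=ac$.

For $K_0$ we have $\epsilon=\eta=0$. For $K_\omega$, (12) gives

$$
\eta\le b,\qquad\epsilon_1=\frac b{\sqrt2},\qquad\Delta=\epsilon_1\sqrt{1+b^2/a^2}
$$

Hence Lemma 7 shows that $\Lambda\ge\sqrt{1+b^2/a^2}$ whenever $b\le\bar\eta$.

It remains to choose $\theta$. From (11),

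$$
\rho(a+\mathrm ib)=1+\beta\,\frac{\exp(\mathrm i\theta)-\beta}{1-\beta\exp(\mathrm i\theta)}
$$

The fraction has modulus one, and $b>0$ for $0<\theta<\pi$. As $\theta$ runs from $0$ to $\pi$, this point therefore traces the upper half of the boundary of the disc (7), from $1+\beta$ to $1-\beta$. Rational multiples of $\pi$ give a dense subset of this arc.

We may thus choose admissible points on the left half of the arc, where $\rho a=1-\sqrt{\beta^2-\rho^2b^2}$, with $b$ increasing to $\min\{\bar\eta,\eta_0\}$. At these points $b/a=\tau(b)$, which tends to $\tau(\bar\eta)$. Therefore $\Lambda\ge\alpha(\bar\eta)$. ■

Together, Theorems 8 and 9 show that the dual representation has a strictly better optimal factor exactly when $\bar\eta<\eta_0$. The estimator of Section 5 uses neither $\bar\eta$ nor $\sigma$, so it is optimal for all their values simultaneously.

## 7. Conclusion

We have given a joint primal-dual update that improves the approximation bound for dual DP from $1/(1-\gamma)$ to $\alpha(\eta)$, using the same bases and the same output class. The new factor is never worse than $1/\sqrt{1-\gamma^2}$ and approaches one quadratically in the transposed error. For learning from independent transitions it is exactly optimal, and its improvement with $\eta$ is unavailable to value based methods.

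The price is that the update works in a space of dimension up to $k^2+1$ and must apply the adjoints of the bases. Like the projection $\mathcal P$, it requires the stationary distribution. Its optimality concerns the worst case over $\mathcal I(\bar\eta)$, and does not imply a smaller error than $H_+$ on every individual problem. The lower bounds concern independent transitions rather than long trajectories, and we have not optimized the statistical remainder. Whether the transposed information gives a similar gain for greedy off-policy updates remains open.
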